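# A Short NP-Hardness Proof for Assignment Problems with the Sugeno Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the search for a one-to-one assignment that maximizes a Sugeno integral of qualitative utilities. Drissi Oudghiri, Perny, Spanjaard and Hachimi proved that this problem is NP-hard, even on a two-level scale, when the capacity is described succinctly and can be evaluated in polynomial time. We prove the same theorem in a few lines, by a reduction from vertex cover that uses no gadget and gives all agents the same utilities. The reduction also yields NP-hardness for $k$-minitive capacities, for every fixed $k\ge 2$, a case they left open. In addition, we give a direct proof of their polynomiality result for $k$-maxitive capacities with $k$ fixed.

## 1 INTRODUCTION

In an assignment problem, $n$ items $t_1,\dots,t_n$ are to be shared among $n$ agents $a_1,\dots,a_n$, one item each. Agent $a_i$ attaches utility $u_{ij}$ to item $t_j$. An assignment is a permutation $x=(x_1,\dots,x_n)$ of $[n]=\{1,\dots,n\}$, under which $a_i$ receives $t_{x_i}$. Its utility vector is $u(x)=(u_{1x_1},\dots,u_{nx_n})$. If utilities are numbers, their sum can be maximized in polynomial time [6]. If they are only grades on an ordered scale, they cannot be added. A natural objective is then the Sugeno integral $S_v(u(x))$ [7], where a capacity $v$ grades the importance of each coalition of agents.

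Drissi Oudghiri, Perny, Spanjaard and Hachimi [2] studied this objective. Their main complexity result [2, Theorem 2] is that maximizing it is NP-hard, even if the scale has two levels. Two lines of earlier work bear on our proof.

– The proof in [2], which is the only one we know of, starts from monotone 1-in-3-SAT. It creates an agent for each occurrence of a variable, an item for each clause, and two dummy items per clause. A capacity defined by four cases forces the occurrences of a variable to agree. The two directions of the reduction are then checked on the sorted utility vector.

– In cooperative game theory, a two-valued capacity is called a simple game. Aziz, Brandt and Harrenstein [1] study the complexity of computing the *length* of a simple game, that is, the size of its smallest winning coalition. Gusev [4] studies the game whose winning coalitions are the vertex covers of a graph. Computing the length of that game is the classical vertex cover problem [5].

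Our contribution is to connect the two. If there are $p$ good items and all agents agree on which they are, then choosing an assignment amounts to choosing $p$ agents, and the Sugeno integral is the capacity of the chosen coalition. It remains to take the vertex cover game as the capacity. There is nothing to duplicate and no consistency condition to enforce. The resulting capacity is moreover 2-minitive, which leads to an answer for the entry marked as unknown in [2, Table 1].

Section 2 fixes the definitions. Section 3 gives a direct proof of the other theorem of [2], on $k$-maxitive capacities. Section 4, which is independent of Section 3, contains the hardness proof and its consequence for $k$-minitive capacities. The only external result used in the proofs is the NP-completeness of vertex cover.

## 2 THE SUGENO INTEGRAL

Utilities belong to a finite scale $\mathbb L$, linearly ordered by $\preceq$, with least element $\bot$ and greatest element $\top\ne\bot$. We write $\wedge$ for min and $\vee$ for max. The notions below are standard [3].

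**Definition 1** *A capacity is a function $v:2^{[n]}\to\mathbb L$ that is nondecreasing for inclusion and satisfies $v(\emptyset)=\bot$ and $v([n])=\top$.*

**Definition 2** *Given $y\in\mathbb L^n$, sort its components as $y_{(1)}\preceq\dots\preceq y_{(n)}$ and put $A_{(i)}=\{(i),\dots,(n)\}$. The Sugeno integral of $y$ with respect to $v$ is*

$$S_v(y)=\bigvee_{i=1}^n\big(y_{(i)}\wedge v(A_{(i)})\big).\tag{1}$$

We will use the familiar fact that the integral extends the capacity:

$$S_v(y)=v(A)\quad\text{if } y_i=\top \text{ for } i\in A \text{ and } y_i=\bot \text{ for } i\notin A.\tag{2}$$

Indeed, the first $n-|A|$ terms of (1) equal $\bot$. The remaining terms, if any, are capacities of subsets of $A$, and the first of them is $v(A)$.

The next definition is needed only for Theorem 1 and Corollary 1. It follows Definitions 4–6 of [2].

**Definition 3** *The Möbius mass $m(A)$ of a set $A\subseteq[n]$ is $v(A)$ if $v(A\setminus\{i\})\prec v(A)$ for all $i\in A$, and $\bot$ otherwise. Its co-Möbius mass $\overline m(A)$ is $v([n]\setminus A)$ if $v([n]\setminus A)\prec v(([n]\setminus A)\cup\{i\})$ for all $i\in A$, and $\top$ otherwise. The capacity $v$ is:*

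– *$k$-maxitive if the largest sets with $m(A)\ne\bot$ have size $k$;*

– *$k$-minitive if the largest sets with $\overline m(A)\neq\top$ have size $k$.*

## 3 A POLYNOMIAL CASE

For $k$-maxitive capacities with $k$ fixed, [2, Theorem 1] gives an $O(n^{k+3}\log|\mathbb L|)$ algorithm that combines bisection with maximum flow computations. Plain enumeration is enough. We count a comparison in $\mathbb L$ or an evaluation of $v$ as one operation.

**Theorem 1** *For fixed $k$ and a $k$-maxitive capacity $v$, an assignment maximizing $S_v(u(x))$ can be found in $O(n^2+n^k)$ operations.*

**Proof** We first check the known formula

$$S_v(y)=\bigvee_{1\le|A|\le k}\Big(v(A)\wedge\bigwedge_{i\in A}y_i\Big).\tag{3}$$

Given $A\ne\emptyset$, let $j$ be the least index with $(j)\in A$. Then $A\subseteq A_{(j)}$, so the term of $A$ in (3) is at most the $j$th term of (1). For the reverse inequality we may assume $S_v(y)\ne\bot$. Let $j$ attain the maximum in (1), and take an inclusion-minimal $A\subseteq A_{(j)}$ with $v(A)=v(A_{(j)})$. Then $m(A)=v(A)\neq\bot$, so $1\le|A|\le k$, and the term of $A$ is at least $S_v(y)$.

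Every partial assignment extends to a complete one. By (3), it therefore suffices to maximize $v(A)\wedge\bigwedge_{i\in A}u_{iz_i}$ over all sets $A$ with $1\le|A|\le k$ and all injections $z:A\to[n]$, and then to complete a best $z$ arbitrarily.

List $k$ best items for each agent, in $O(n^2)$ operations. If an agent of $A$ holds an item outside her list, then some item of her list is free, since the others hold at most $k-1$ items. Giving her that item does not lower the objective. So only listed items need to be tried, which leaves $O(n^k)$ pairs $(A,z)$. ■

## 4 COMPLEXITY IN THE GENERAL CASE

We use the same input model as [2]. The capacity is not tabulated. It has a description of size polynomial in $n$, from which any value $v(A)$ can be computed in time polynomial in $n$.

**Theorem 2** *Finding an assignment that maximizes $S_v(u(x))$ is NP-hard, even if $|\mathbb L|=2$ and all agents have the same utilities.*

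**Proof** We reduce from vertex cover, which is NP-complete [5]:

**Instance:** A simple graph $G=([n],E)$ with $E\ne\emptyset$, and an integer $p\in[n]$.

**Question:** Does $G$ have a vertex cover (a set of vertices meeting every edge) of size $p$?

Supersets of covers are covers, so "size $p$" and "size at most $p$" give the same question. Take one agent per vertex and $n$ items, and set

$$u_{ij}=\begin{cases}\top&\text{if } j\le p,\\ \bot&\text{otherwise,}\end{cases}\qquad\qquad v(A)=\begin{cases}\top&\text{if $A$ is a vertex cover of $G$,}\\ \bot&\text{otherwise.}\end{cases}$$

The function $v$ is a capacity: it is nondecreasing, $[n]$ is a cover, and $\emptyset$ is not. It is described by $E$ and evaluated by scanning $E$, so the construction is polynomial and fits the input model.

In an assignment $x$, the agents with utility $\top$ are those who receive $t_1,\dots,t_p$. They form a set of size $p$, and every set of size $p$ arises in this way. By (2),

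$$\max_x S_v(u(x))=\max_{|A|=p}v(A).$$

Hence an optimal assignment has value $\top$ if and only if $G$ has a vertex cover of size $p$. ■

Only the levels $\bot$ and $\top$ are used, so the theorem holds on every scale with at least two levels.

**Example 1** *Let $G$ be the path with edges $\{1,2\},\{2,3\},\{3,4\}$, and let $p=2$. Every row of the utility matrix is $(\top,\top,\bot,\bot)$. The assignment $(3,1,2,4)$ satisfies agents $a_2$ and $a_3$, who cover all edges, so its value is $\top$. The assignment $(1,2,3,4)$ satisfies $a_1$ and $a_2$, who miss the edge $\{3,4\}$, so its value is $\bot$.*

The same construction applies to $k$-minitive capacities, for which [2] gives a compact mixed integer program but no complexity classification.

**Corollary 1** *For every fixed $k\ge2$, Theorem 2 remains true for $k$-minitive capacities given by the list of their co-Möbius masses different from $\top$.*

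**Proof** Let $\mathcal F$ be a nonempty family of nonempty sets of agents, none containing another. Put $v(A)=\top$ if $A$ meets every member of $\mathcal F$, and $v(A)=\bot$ otherwise. This is a capacity, and the complement of $A$ has capacity $\bot$ exactly when $A$ contains a member of $\mathcal F$. Thus $\overline m(A)=\bot$ exactly when $A$ contains a member of $\mathcal F$ and no $A\setminus\{i\}$ with $i\in A$ does, that is, when $A\in\mathcal F$. All other co-Möbius masses are $\top$, so the required list is $\mathcal F$ itself.

For $k=2$, take $\mathcal F=E$, which gives the capacity of Theorem 2. For $k>2$, add a set $K$ of $k$ new agents and $k$ new items, take $\mathcal F=E\cup\{K\}$, and give utility $\top$ to the first $p+1$ items only. The capacity is $k$-minitive. As before, the optimum is $\top$ if and only if some set of $p+1$ agents meets every member of $\mathcal F$. Such a set contains an agent of $K$, and hence a cover of $G$ of size at most $p$. Conversely, a cover of size $p$ together with one agent of $K$ is such a set. ■

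**Remark 1** *Corollary 1 refers to the definition of $k$-minitivity [2, Definition 6]. Proposition 3 of [2] asserts that this definition is equivalent to having $v([n]\setminus A)=\bot$ whenever $|A|\ge k$. That equivalence does not hold: the capacity of Example 1 is 2-minitive, yet $v([4]\setminus\{1,3\})=v(\{2,4\})=\top$. Neither theorem of [2] depends on that proposition.*

## 5 CONCLUSION

The NP-hardness theorem of [2] follows once the assignment is used only to select a coalition of prescribed size. The difficulty lies in the capacity, and it is present even when the agents agree on the value of every item. Table 1 collects the results proved here. For maximization with fixed $k\ge2$, the $k$-maxitive case is polynomial whereas the $k$-minitive case is NP-hard. In particular, the compact formulation of [2] for $k$-minitive capacities addresses an NP-hard problem.

| Capacity | Status in [2] | This paper | Method |
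|---|---|---|---|
| general, succinctly described | NP-hard | NP-hard, even with identical utilities | vertex cover |
| $k$-minitive, fixed $k\ge2$ | open | NP-hard, even with identical utilities | vertex cover |
| $k$-maxitive, fixed $k$ | $O(n^{k+3}\log\lvert\mathbb L\rvert)$ | $O(n^2+n^k)$ | enumeration |

**Table 1:** Complexity of maximizing $S_v(u(x))$. The hardness results hold on a two-level scale. The last row counts an evaluation of $v$ as one operation.
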